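\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\def\P{\mathbb{P}}
\def\Ex{\mathbb{E}}
\def\Real{\mathbb{R}}
\def\Hhat{\widehat{H}}
\def\hb{{\bar h}}
\def\Rbar{\overline{R}}
\def\K{\mathcal{K}}

\begin{document}

\title{The Exact Price of Being Informative\\ in Sequential Decision Making}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In sequential decision making with social learning, early agents can help the last agent by accepting a greater risk of being wrong themselves. We determine this trade-off exactly, to first order in the number of agents, for cooperating agents who see all earlier decisions. There are finitely many hypotheses, and the private signals are conditionally iid with square-integrable log-likelihood ratios. For each attainable error exponent of the last agent, the least average Bayes risk of the group is given by a deterministic control problem whose state constraint comes from a Hamilton--Jacobi equation. With two hypotheses we solve this problem explicitly, and we also solve the version in which the final decision may be requested at any time. With two hypotheses and a known number of agents, the best possible exponent never requires more than one agent in eight to be wrong in the limit, and this constant is sharp. When the two likelihoods are Gaussian with equal variances, the optimal schedule is unique: advisers begin open minded, grow less so, and finally conform. As these signals become weak, the least fraction of wrong agents at the best exponent tends to an explicit constant, numerically about $3.75\%$.
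\end{abstract}

\section{Introduction}

A group of agents must identify an unknown state. They speak one at a time, and each knows a private signal and what the earlier agents have said. Each would like to be right, but the decision of the last agent may matter far more than the others. For example, many physicians may each treat a patient before a regulator reviews their choices and issues a guideline. A physician who follows a strong consensus serves her patient well and tells the regulator almost nothing. One who follows her own observations tells the regulator more and is wrong more often. How many wrong decisions does a reliable final decision require?

Rhim and Goyal~\cite{RG} identified this conflict between being informative and being right, and they introduced the term \emph{social teaching}. They found that the last agent can gain when her advisers hold incorrect prior beliefs, and that with Gaussian signals a good adviser is \emph{open minded}: she overweights the unlikely hypothesis. Their analysis of optimal beliefs, and its development in~\cite{Seo}, treats two agents. It does not say how much the advisers of a large group must give up.

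Two extremes are well understood for large groups. Selfish agents may herd~\cite{Ban,BHW}. With unbounded signals they eventually learn~\cite{SS}, but they can do so very slowly~\cite{HMT,RV}. At the other extreme, Tay~\cite{Tay} lets all agents work for the last one and disregards their own errors. He shows for two hypotheses that the best error exponent is obtained when the advisers ignore one another, as in a parallel network~\cite{Tsi}. With weak signals and equal priors, almost half of those advisers are wrong. Other work improves the welfare of the group as a whole through contrarian rules~\cite{SST}, agents who ignore the history~\cite{PRSS}, or misperceived signal quality~\cite{Ari}, or studies the limits of disclosure and transfers~\cite{BHJ}. These papers do not require an exponentially reliable final decision.

This paper finds the whole curve between the two extremes. We ask that the Bayes risk of the last of $N$ agents be at most $e^{-NE+o(N)}$, and we minimize the average Bayes risk of all $N$ agents over all decision rules. The agents cooperate, and their signals are conditionally iid with square-integrable log-likelihood ratios. The results are as follows.
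\begin{itemize}
\item For any finite number of hypotheses, the minimum is given by a deterministic control problem. One team attains the minimum under every hypothesis simultaneously (Theorem~\ref{thm:main}).
\item For two hypotheses, the optimal evidence follows the concave majorant of an explicit curve (Theorem~\ref{thm:binary}). The exponent of~\cite{Tay} can always be attained with a limiting fraction of at most $1/8$ of the agents wrong, and no smaller constant works for all signals (Corollary~\ref{cor:eighth}).
\item For two hypotheses and a final decision that may be requested at any time, the trade-off has a single-letter formula (Theorem~\ref{thm:anytime}).
\item For two hypotheses in additive Gaussian noise, all asymptotically optimal teams share one schedule of errors, which is produced by decreasing open-mindedness. At the best exponent, the fraction of wrong agents tends to about $3.75\%$ as the signals become weak (Theorem~\ref{thm:gauss}).
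\end{itemize}

The reason for the large savings is that the two criteria depend on different histories. The advisers' average risk is determined by typical histories. The last agent's exponent also depends on exponentially rare ones, where the advisers can be as informative as we like at negligible expected cost. On a typical history they need only supply enough evidence that the remaining agents \emph{could} still meet the target by working solely for the last agent. We prove that this much evidence is also necessary.

Section~\ref{sec:background} reviews related ideas in hypothesis testing, and Section~\ref{sec:problem} states the model. Section~\ref{sec:evidence} describes how evidence accumulates and what it is worth. Section~\ref{sec:optimal} determines the trade-off, Section~\ref{sec:gauss} treats Gaussian likelihoods, and Section~\ref{sec:conclusion} concludes. The more technical proofs are in the appendices.

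\section{Background}\label{sec:background}

Choosing an adviser's decision rule amounts to choosing an experiment for the later agents. Our problem is therefore one of controlled sensing, with a hard deadline and an expected cost that depends on the unknown hypothesis.

The deadline and the cost have each been studied separately. With a deadline and no cost, adaptation does not improve the exponents for two hypotheses~\cite{Hay,Tay,NAV}. For more hypotheses it can, and~\cite{NAV} gives bounds. With costs and a freely chosen stopping time, sharp results in the tradition of Chernoff~\cite{Che} are given in~\cite{NV,QR}. The two features meet in joint communication and sensing, where~\cite{Chang} finds a rate--exponent region without adaptation and an inner bound with it. We know of no earlier determination of the trade-off studied here.

Several of our tools are borrowed. Identifying the hypothesis tentatively and then experimenting accordingly goes back to~\cite{Che}. A rarely used second phase improves error exponents in the almost-fixed-length tests of~\cite{LJ}. Keeping a system in the set from which a target can still be guaranteed is the idea of viability theory~\cite{Aub}. Our passage from a recursion to a differential equation follows the method of Barles and Souganidis~\cite{BS}. Concave majorants minimize convex costs in deadline scheduling~\cite{ZM}. Finally, the formula in Theorem~\ref{thm:anytime} has the same parametric form as Sahai's uncertainty-focusing bound for channel coding~\cite{Sah}.

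\section{Problem Description}\label{sec:problem}

The state $H$ takes the value $h\in\{0,\ldots,M-1\}$ with probability $p_h>0$, where $M\ge2$. We write $\P_h$ and $\Ex_h$ for probability and expectation given $H=h$. Under $\P_h$ the private signals $Y_1,Y_2,\ldots$ are iid with density $f_h$ with respect to a $\sigma$-finite measure. Throughout, the $M$ signal distributions are distinct, the densities are positive, and
\begin{equation}\label{eq:moment}
\Ex_h\left[\log^2\frac{f_h(Y_1)}{f_j(Y_1)}\right]<\infty\qquad\text{for all }h,j.
\end{equation}
Signals may be discrete or continuous, and bounded or unbounded in their informativeness.

The $n$th agent sees $Y_n$ and the decisions $\Hhat_1,\ldots,\Hhat_{n-1}$, and she announces $\Hhat_n\in\{0,\ldots,M-1\}$. Deciding $a$ in state $h$ costs $c(a,h)$, which is zero for $a=h$ and positive otherwise. Her Bayes risk is $R_n=\Ex[c(\Hhat_n,H)]$. As in~\cite{RG}, the $N$th and last agent is called Norah, and the others are her advisers.

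A \emph{rule} is a possibly randomized map from a signal to a decision. We identify it with the matrix $\gamma$ whose entry $\gamma_h(a)$ is the probability of deciding $a$ in state $h$, and we write $\gamma(a)=(\gamma_h(a))_h$. The set $\Gamma$ of these matrices is compact, being a continuous image of the weak-$*$ compact set of randomized maps. A \emph{team} specifies a rule for every agent after every history of decisions.

A sequence of teams, one for each $N$, \emph{attains the exponent} $E$ if $R_N\le e^{-NE+o(N)}$. Subject to this, we want to minimize the average risks
\[
\Rbar_{N,h}=\frac1N\sum_{n=1}^N\Ex_h[c(\Hhat_n,h)].
\]
The average Bayes risk of the group is $\sum_hp_h\Rbar_{N,h}$. With \emph{unit costs}, meaning that every error costs $1$, $\Rbar_{N,h}$ is the expected fraction of wrong agents in state $h$.

We use three properties of rules.
\begin{itemize}
\item[(P1)] Each vector $\gamma(a)$ is either zero or strictly positive. Zero vectors, and histories of probability zero, are omitted from all sums. By compactness, for each $\epsilon>0$ there is $\epsilon'>0$ such that $\max_h\gamma_h(a)\ge\epsilon$ implies $\min_h\gamma_h(a)\ge\epsilon'$ for all $\gamma$ and $a$.
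\item[(P2)] Every rule satisfies $\sum_a\min_h\gamma_h(a)\ge\kappa$, where $\kappa=\int\min_hf_h>0$.
\item[(P3)] The sums $\sum_a\gamma_h(a)\log^2(\gamma_h(a)/\gamma_j(a))$ are bounded uniformly over $\Gamma$. Indeed, each is at most the moment in~\eqref{eq:moment} plus one~\cite[Lemma~1]{Tay}. For a randomized rule, regard the randomization as part of the signal.
\end{itemize}

\section{Evidence Update and Remaining Risk}\label{sec:evidence}

\subsection{Norah's Remaining Risk}

For a given team, a history $\omega$ has the likelihood vector $w(\omega)=(\P_h(\omega))_h$. If the next agent uses $\gamma$ and decides $a$, this vector becomes the coordinatewise product $w\circ\gamma(a)$. Define
\begin{equation}\label{eq:dp}
G_0(w)=\min_a\sum_hc(a,h)p_hw_h,\qquad
G_{m+1}(w)=\min_{\gamma\in\Gamma}\sum_aG_m(w\circ\gamma(a)).
\end{equation}
Thus $G_m(w)$ is the least contribution that a history can make to the final risk when $m$ agents remain. By induction, $G_m$ is continuous, nondecreasing, concave, and homogeneous of degree one. Hence every rule satisfies
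\begin{equation}\label{eq:sandwich}
\kappa\,G_m(w)\le G_{m+1}(w)\le\sum_aG_m(w\circ\gamma(a))\le G_m(w).
\end{equation}
The first inequality follows from monotonicity and (P2). The last holds because a concave homogeneous function is superadditive.

Let $S_n=\sum_\omega G_{N-n}(w(\omega))$, where the sum is over histories of length $n$. By~\eqref{eq:dp}, every team satisfies
\begin{equation}\label{eq:chain}
G_N(\mathbf 1)=S_0\le S_1\le\cdots\le S_N\le R_N.
\end{equation}
If Norah minimizes her own Bayes risk, then $R_N=S_{N-1}$, because a rule followed by any map of its output is again a rule. If in addition all advisers use minimizers in~\eqref{eq:dp}, then $R_N=G_N(\mathbf 1)$.

Put $V_m(u)=-\log G_m(e^{-u})$ for $u\in\Real^M$, with the exponential taken coordinatewise. This function is nondecreasing and satisfies $V_m(u+z\mathbf 1)=V_m(u)+z$ for real $z$. It is therefore $1$-Lipschitz in the maximum norm. For a fixed $h$, the \emph{evidence for $h$} after $n$ decisions is the vector $L_n=(\log(w_h/w_j))_j$. By homogeneity,
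\begin{equation}\label{eq:SV}
G_{N-n}(w)=w_he^{-V_{N-n}(L_n)},\qquad S_n=\Ex_h\big[e^{-V_{N-n}(L_n)}\big].
\end{equation}

\subsection{Many Remaining Agents}

For a probability vector $\lambda$, let
\[
C(\lambda)=\max_{\gamma\in\Gamma}\Big(-\log\sum_a\prod_h\gamma_h(a)^{\lambda_h}\Big).
\]
The sum is at least $\kappa$. It is jointly continuous in $(\gamma,\lambda)$, by (P1) and because each term is at most $\max_h\gamma_h(a)$. Thus $C$ is continuous. Extend it to $\Real^M$ by nearest-point projection onto the probability simplex, and consider
\begin{equation}\label{eq:hj}
\partial_tv=C(\nabla_uv),\qquad v(0,u)=g(u):=\max_a\min_{h\ne a}u_h.
\end{equation}

We use two standard facts about such an equation with continuous $C$ and Lipschitz $g$. It has exactly one viscosity solution that is uniformly continuous on each strip $[0,T]\times\Real^M$~\cite{CL}. If $g$ is convex with convex conjugate $g^*$, this solution is given by Hopf's formula~\cite{BE}:
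\begin{equation}\label{eq:hopf}
v(t,u)=\sup_\lambda\{\lambda\cdot u-g^*(\lambda)+tC(\lambda)\}.
\end{equation}

\begin{lemma}\label{lem:hj}
Let $v$ be the solution of~\eqref{eq:hj}. As $N\to\infty$, the difference $V_m(Nu)/N-v(m/N,u)$ tends to zero, uniformly for $0\le m\le N$ and $u$ in any bounded set.
\end{lemma}

The proof is in Appendix~\ref{app:hj}. Since the least possible $R_N$ is $e^{-V_N(0)}$, the largest attainable exponent is
\[
E^*=v(1,0).
\]

\subsection{Teaching Plans}

Let $D(\cdot\|\cdot)$ denote Kullback--Leibler divergence. In state $h$, a rule supplies expected evidence $D_h(\gamma)$ at expected cost $c_h(\gamma)$, where
\[
D_h(\gamma)=\big(D(\gamma_h\|\gamma_j)\big)_j,\qquad c_h(\gamma)=\sum_ac(a,h)\gamma_h(a).
\]
Let $\K_h$ be the closed convex hull of the points $(D_h(\gamma),c_h(\gamma))$. It is compact by (P3).

A \emph{plan} for $h$ is a Lipschitz path $(x,y):[0,1]\to\Real^M\times\Real$ that starts at zero and has $(x',y')\in\K_h$ almost everywhere. Equivalently, it starts at zero and all its difference quotients lie in $\K_h$. The plans therefore form a compact set in the uniform norm. We interpret $Nx(s)$ and $Ny(s)$ as the evidence and the cost accumulated by the first $sN$ agents.

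Every team generates a random plan $(x^N,y^N)$. Its value at $n/N$ is $1/N$ times the sum of $(D_h,c_h)$ over the rules used by the first $n$ agents, and it is linear in between. The realized sums differ from these sums by a $\P_h$-martingale whose increments have bounded variance, by (P3). Doob's inequality gives
\begin{equation}\label{eq:doob}
\max_{n\le N}\left|\frac1N\Big(L_n,\sum_{i\le n}c(\Hhat_i,h)\Big)-(x^N,y^N)\Big(\frac nN\Big)\right|\to0
\quad\text{in $\P_h$-probability.}
\end{equation}

Conversely, any plan can be followed by a fixed list of rules.

\begin{lemma}\label{lem:track}
For any $z_1,z_2,\ldots\in\K_h$, there are rules whose points $\zeta_i=(D_h,c_h)$ satisfy $|\sum_{i\le n}(\zeta_i-z_i)|\le K\sqrt n$ for all $n$. The constant $K$ depends only on $\K_h$.
\end{lemma}
\begin{IEEEproof}
Let $e_n=\sum_{i\le n}(\zeta_i-z_i)$. A linear functional has the same infimum over a set and over its closed convex hull. We can thus choose $\zeta_n$ with $e_{n-1}\cdot(\zeta_n-z_n)\le1$. Then $|e_n|^2\le|e_{n-1}|^2+2+(\operatorname{diam}\K_h)^2$.
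\end{IEEEproof}

\section{Optimal Teaching}\label{sec:optimal}

\subsection{Any Number of Hypotheses}

Call a plan \emph{$E$-safe} if
\begin{equation}\label{eq:safe}
v(1-s,x(s))\ge E\qquad\text{for all }s\in[0,1].
\end{equation}
Define
\[
\Psi_h(E)=\min\{y(1):(x,y)\text{ is an $E$-safe plan for }h\}.
\]
The $E$-safe plans form a compact set, and the proof below shows that it is nonempty for $E\le E^*$. We call the minimizers \emph{optimal plans}.

\begin{theorem}\label{thm:main}
Let $0<E\le E^*$.
\begin{itemize}
\item[(a)] Every sequence of teams that attains $E$ satisfies $\liminf_N\Rbar_{N,h}\ge\Psi_h(E)$ for every $h$.
\item[(b)] There is a sequence of teams that attains $E$ and satisfies $\Rbar_{N,h}\to\Psi_h(E)$ for every $h$.
\item[(c)] If a sequence attains $E$ and $\Rbar_{N,h}\to\Psi_h(E)$, then the uniform distance from $(x^N,y^N)$ to the set of optimal plans for $h$ tends to zero in $\P_h$-probability.
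\end{itemize}
In particular, the least limiting average Bayes risk at exponent $E$ is $\sum_hp_h\Psi_h(E)$.
\end{theorem}

\begin{IEEEproof}
\emph{Parts (a) and (c).} Fix $h$ and $\delta>0$. By~\eqref{eq:chain}, \eqref{eq:SV}, Markov's inequality, and a union bound,
\[
\P_h\big\{V_{N-n}(L_n)<N(E-\delta)\text{ for some }n\le N\big\}\le(N+1)R_Ne^{N(E-\delta)}\to0.
\]
By~\eqref{eq:doob}, Lemma~\ref{lem:hj}, and the continuity of $v$, the random plan $(x^N,y^N)$ is therefore $(E-2\delta)$-safe with probability tending to one.

The sets of $(E-2\delta)$-safe plans are thus nonempty and compact. They decrease to the set of $E$-safe plans as $\delta\downarrow0$, so that set is nonempty. This applies to every $E\le E^*$, since teams attaining $E^*$ exist. By compactness, the minimum of $y(1)$ over these sets increases to $\Psi_h(E)$. Hence, for each $\epsilon>0$,
\begin{equation}\label{eq:strong}
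\P_h\{y^N(1)\ge\Psi_h(E)-\epsilon\}\to1.
\end{equation}
Since $y^N(1)\ge0$ and $\Ex_h[y^N(1)]=\Rbar_{N,h}$, this proves (a).

If also $\Rbar_{N,h}\to\Psi_h(E)$, then~\eqref{eq:strong} forces $y^N(1)\to\Psi_h(E)$ in probability. The sets of $(E-\delta)$-safe plans with $y(1)\le\Psi_h(E)+\delta$ are compact and decrease to the set of optimal plans. Each contains $(x^N,y^N)$ with probability tending to one, which proves (c).

\emph{Part (b).} We first write a \emph{script} that is cheap but need not be reliable. For each $h$, choose an optimal plan $(x_h,y_h)$. Apply Lemma~\ref{lem:track} to its difference quotients over the intervals $[(n-1)/N,n/N]$ to obtain a list of $N$ rules.

The first $\lceil\sqrt N\rceil$ agents cycle through the rules ``decide $i$ if $f_i(Y)>f_j(Y)$, and otherwise $j$,'' for all pairs $i<j$. Such a rule has different output distributions in states $i$ and $j$. By the law of large numbers, these decisions determine a public guess of $H$ that is correct with probability tending to one. Each later agent $n$ uses the $n$th rule in the list for the guessed hypothesis.

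Suppose that everyone follows the script and the guess $h$ is correct. Then $(x^N,y^N)$ is within $O(N^{-1/2})$ of $(x_h,y_h)$. Fix $\delta>0$. By~\eqref{eq:doob}, \eqref{eq:safe}, and Lemma~\ref{lem:hj}, the script satisfies
\begin{equation}\label{eq:noalarm}
\P_h\big\{V_{N-n}(L_n)\ge N(E-\delta)\text{ for all }n\le N\big\}\to1
\quad\text{for every }h.
\end{equation}

We now define the actual team, recursively in $n$. A history of length $n$, with likelihood vector $w$ under this team, raises an \emph{alarm} if
\[
G_{N-n}(w)>e^{-N(E-\delta)}\sum_jw_j.
\]
This condition does not refer to the true state. An adviser whose current history raises an alarm uses a rule attaining $G_{N-n}(w)$ in~\eqref{eq:dp}. Any other adviser follows the script. Norah minimizes her own Bayes risk.

Up to the first alarm, the advisers of this team and those of the script have the same histories and the same likelihood vectors. By~\eqref{eq:SV}, there is no alarm on the event in~\eqref{eq:noalarm}. Costs are bounded, so $\Rbar_{N,h}\to y_h(1)=\Psi_h(E)$ for every $h$.

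It remains to bound Norah's risk. Let $n\le N-2$. The successors of a history that raises an alarm contribute exactly $G_{N-n}(w)$ to $S_{n+1}$. By~\eqref{eq:sandwich}, the successors of any other history contribute at most
\[
G_{N-n-1}(w)\le\kappa^{-1}G_{N-n}(w)\le\kappa^{-1}e^{-N(E-\delta)}\sum_jw_j.
\]
Each $w_j$ sums to one over histories, so $S_{n+1}\le S_n+M\kappa^{-1}e^{-N(E-\delta)}$. Therefore
\[
R_N=S_{N-1}\le G_N(\mathbf 1)+NM\kappa^{-1}e^{-N(E-\delta)}.
\]
Here $G_N(\mathbf 1)=e^{-NE^*+o(N)}$ and $E\le E^*$. Letting $\delta$ tend to zero slowly enough that~\eqref{eq:noalarm} still holds proves (b).
\end{IEEEproof}

\subsection{Two Hypotheses}

Let $M=2$ and $\hb=1-h$. The $h$th coordinate of the evidence for $h$ is zero, so we regard $L_n$, $D_h(\gamma)$, and $x$ as scalars. Define
\begin{align*}
C_h(\lambda)&=\max_{\gamma\in\Gamma}\Big(-\log\sum_a\gamma_h(a)^{1-\lambda}\gamma_\hb(a)^\lambda\Big),&&0\le\lambda\le1,\\
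k_h(r)&=\min\{c:(r,c)\in\K_h\},&&0\le r\le D_h^*,
\end{align*}
where $D_h^*=\sup_\gamma D_h(\gamma)$. Thus $k_h(r)$ is the least risk per agent at which evidence can be supplied at rate $r$. This function is convex and lower semicontinuous on a compact interval, hence continuous. The rule that always decides $h$ gives $k_h(0)=0$, so $k_h$ is also nondecreasing. We have $C_h(\lambda)=C_\hb(1-\lambda)$, and Jensen's inequality gives
\begin{equation}\label{eq:jensen}
0\le C_h(\lambda)\le\min\{\lambda D_h^*,\,(1-\lambda)D_\hb^*\}.
\end{equation}

\begin{theorem}\label{thm:binary}
Let $M=2$. Then $E^*=\max_\lambda C_h(\lambda)$. For $0<E\le E^*$, let
\begin{equation}\label{eq:b}
b_h(s)=\min_{0<\lambda\le1}\frac{E-(1-s)C_h(\lambda)}{\lambda},
\end{equation}
and let $x_h^*$ be the least concave function on $[0,1]$ with $x_h^*\ge b_h$ and $x_h^*(0)\ge0$. Then
\begin{equation}\label{eq:formula}
\Psi_h(E)=\int_0^1k_h\big((x_h^*)'(s)\big)\,ds.
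\end{equation}
Moreover, $x_h^*(s)=E$ for $s\ge1-E/D_\hb^*$. If $k_h$ is strictly convex, the optimal plan is unique.
\end{theorem}

\begin{IEEEproof}
For $M=2$, the function $g(u)=\max(u_0,u_1)$ is convex. Its conjugate is zero on the simplex and infinite elsewhere. By~\eqref{eq:hopf}, the value of evidence $x$ for $h$ is
\[
v(t,x)=\max_{0\le\lambda\le1}\{\lambda x+tC_h(\lambda)\}.
\]
This gives $E^*$, in agreement with~\cite{Tay}. It also shows that~\eqref{eq:safe} is equivalent to $x\ge b_h$. The minimum in~\eqref{eq:b} exists because the quotient tends to infinity as $\lambda\downarrow0$.

The function $b_h$ is a minimum of affine functions whose slopes lie in $[0,D_h^*]$, by~\eqref{eq:jensen}. Also $b_h(0)\le0$ because $E\le E^*$, and $b_h(1)=E$. Thus $\min(D_h^*s,E)$ is a concave majorant of $b_h$. It follows that $x_h^*(0)=0$, that $x_h^*\le E=x_h^*(1)$, and that the slopes of $x_h^*$ lie in $[0,D_h^*]$. Taking $y'=k_h((x_h^*)')$ gives a safe plan whose cost is the integral in~\eqref{eq:formula}.

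Now let $(x,y)$ be any safe plan. For $\theta\ge0$, put $m=\max_s(x(s)-\theta s)\ge0$. The line $\theta s+m$ lies above $x$, hence above $b_h$, hence above $x_h^*$. Therefore
\[
\int_0^1(x'-\theta)_+\,ds\ \ge\ m\ \ge\ \max_s\big(x_h^*(s)-\theta s\big)=\int_0^1\big((x_h^*)'-\theta\big)_+\,ds,
\]
where the equality uses concavity. The function $k_h$ is a uniform limit of nonnegative combinations of the functions $(r-\theta)_+$ with $\theta\ge0$. Hence $y(1)\ge\int k_h(x')\ge\int k_h((x_h^*)')$, which proves~\eqref{eq:formula}.

The constraint $x\ge b_h$ is convex, so strict convexity of $k_h$ makes the minimizing $x$ unique. Optimality then forces $y'=k_h(x')$. Finally, if $(1-s)D_\hb^*\le E$, then~\eqref{eq:jensen} gives $E-(1-s)C_h(\lambda)\ge\lambda E$ for every $\lambda$. In that case $b_h(s)=x_h^*(s)=E$.
\end{IEEEproof}

Since $b_h$ is concave, $x_h^*$ follows a tangent from the origin until it meets $b_h$, and it follows $b_h$ afterward. Teaching thus has up to three phases: a constant rate, a decreasing rate, and no teaching at all. When $E=E^*$ we have $b_h(0)=0$ and $x_h^*=b_h$. Even at this exponent the price is small for every signal distribution.

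\begin{corollary}\label{cor:eighth}
For two hypotheses and unit costs, $\Psi_h(E^*)\le1/8$ for $h=0,1$. For binary symmetric signals, $\Psi_h(E^*)\to1/8$ as the crossover probability tends to $1/2$.
\end{corollary}

The proof is in Appendix~\ref{app:eighth}.

\subsection{When Norah May Arrive at Any Time}

The advisers above can stop teaching because they know when Norah arrives. Suppose instead that a single infinite team acts, and that Norah may inspect its first $n$ decisions for any $n$. Let $M=2$ and
\[
\rho_n=\sum_\omega\min\{w_0(\omega),w_1(\omega)\},
\]
summed over histories of length $n$. Norah's least Bayes risk is $\sum_\omega G_1(w(\omega))$. By~\eqref{eq:sandwich}, it is within constant factors of $\rho_n$.

\begin{theorem}\label{thm:anytime}
Let $M=2$ and $0<E\le E^*$, and let $\lambda_h$ be the largest $\lambda\in[0,1]$ with $C_h(\lambda)\ge E$. Every infinite team with $\rho_n\le e^{-nE+o(n)}$ satisfies
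\[
\liminf_{n\to\infty}\Rbar_{n,h}\ge k_h(E/\lambda_h),\qquad h=0,1.
\]
There is an infinite team with $\rho_n\le(1+2ne^E)e^{-nE}$ for all $n$ and $\Rbar_{n,h}\to k_h(E/\lambda_h)$ for both $h$.
\end{theorem}

The proof is in Appendix~\ref{app:anytime}. Because $\lambda_h<1$, typical evidence must grow at a rate strictly greater than the exponent it supports.

\section{Example: Gaussian Likelihoods}\label{sec:gauss}

Let $M=2$ and $Y_n=dH+W_n$, where $d>0$ and the $W_n$ are iid standard Gaussian. We take unit costs. The two hypotheses are symmetric, so we drop the subscript $h$ and describe the case $H=1$. Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function.

We first explain why advisers need more freedom than a choice of initial belief. In the model of~\cite{RG}, the $n$th agent believes that $H=0$ has prior probability $q_n$. She interprets the history as if all earlier agents shared this belief, and she minimizes her perceived Bayes risk.

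\begin{proposition}\label{prop:beliefs}
In that model with Gaussian signals, $\inf_{q_1,\ldots,q_N\in(0,1)}R_N\ge e^{-o(N)}$.
\end{proposition}
\begin{IEEEproof}
Let $\Lambda$ be the log-likelihood ratio of a signal. An agent whose updated log-odds for $H=1$ are $z$ decides $1$ when $\Lambda>-z$. Observing a decision $1$ adds $\log(\P_1\{\Lambda>-z\}/\P_0\{\Lambda>-z\})$ to $z$. This increment is continuous in $z$, positive, and greater than $-z$. So one such decision makes $z$ positive, and later increments are bounded below while $z$ stays bounded. After $n\ge1$ consecutive decisions $1$, every agent therefore has $z\ge z_n$, where $0\le z_n\to\infty$ and $z_n$ does not depend on her initial belief.

Under $H=0$, all agents then decide $1$ with probability at least
\[
\P_0\{\Hhat_1=1\}\prod_{n=1}^{N-1}\P_0\{\Lambda>-z_n\}=\P_0\{\Hhat_1=1\}\,e^{-o(N)}.
\]
The symmetric bound holds under $H=1$. The first agent's two error probabilities sum to at least $\kappa$.
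\end{IEEEproof}

We return to general teams. The likelihood ratio test that errs with probability $\alpha=\Phi(t)$ under $H=1$ decides $0$ with probability $\beta=\Phi(t+d)$ under $H=0$. Its expected evidence is
\begin{equation}\label{eq:I}
I(\alpha)=\alpha\log\frac\alpha\beta+(1-\alpha)\log\frac{1-\alpha}{1-\beta},
\end{equation}
which extends continuously to $I(0)=I(1)=0$. Also define
\[
J(\alpha)=\frac\pi2\,\frac{\phi(\Phi^{-1}(\alpha))^2}{\alpha(1-\alpha)}.
\]
This function increases from $0$ to $1$ on $[0,1/2]$, and $J^{-1}$ denotes its inverse there.

\begin{theorem}\label{thm:gauss}
For these Gaussian signals and unit costs, the following hold.
\begin{itemize}
\item[(a)] The function $I$ is strictly concave, with maximizer $\alpha^*\le1/2$. The function $k$ is the inverse of $I$ on $[0,\alpha^*]$ and is strictly convex.
\item[(b)] Let $0<E\le E^*$, and define the nonincreasing function $\alpha(s)=k((x^*)'(s))$. Consider any sequence of teams that attains $E$ with $\Rbar_{N,h}\to\Psi(E)$ for both $h$. The number of wrong decisions among its first $\lfloor sN\rfloor$ agents, divided by $N$, converges in probability to $\int_0^s\alpha(s')\,ds'$.
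\item[(c)] At the best exponent,
\begin{equation}\label{eq:weak}
\lim_{d\to0}\Psi(E^*)=\int_0^{3/4}J^{-1}\Big(1-\frac1{2\sqrt{1-s}}\Big)\,ds.
\end{equation}
The corresponding limit of the least risk in Theorem~\ref{thm:anytime} is $J^{-1}(1/2)$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:gauss}. Numerically, the integral in~\eqref{eq:weak} is about $0.0375$, and $J^{-1}(1/2)$ is about $0.088$. For comparison, with equal priors an adviser who ignores the history is wrong with probability at least $\Phi(-d/2)$, which tends to $1/2$. Letting the advisers observe one another leaves Norah's best exponent unchanged, but it removes more than nine tenths of their errors in this limit.

The schedule can be stated in terms of beliefs. Since $\alpha(s)$ and $(x^*)'(s)$ are monotone, their Riemann sums converge uniformly. The script in Theorem~\ref{thm:main} may therefore assign to the agent at position $sN$ the likelihood ratio test with error probability $\alpha(s)$. She acts as a Bayesian would if the hypothesis rejected by the public guess had probability $q(s)$, where
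\[
\log\frac{q(s)}{1-q(s)}=d\,\Phi^{-1}(\alpha(s))+\frac{d^2}2.
\]
On a typical history, the true conditional probability of that hypothesis is $e^{-Nx^*(s)+o(N)}$. While she teaches, she thus gives a fixed positive weight to an exponentially unlikely hypothesis. The weight is nonincreasing along the line of agents and is zero for $s>1-E/D^*$.

\section{Conclusion}\label{sec:conclusion}

We have determined, to first order, how much risk a cooperating group must accept for its last member to decide with a given error exponent. The typical evidence must at all times be enough for the remaining agents to secure that exponent. Any plan with this property can be carried out at its nominal cost, because the histories that require a correction are rare. For two hypotheses this leads to an explicit schedule in which teaching never intensifies and ends before the last agent acts.

Three limitations remain. For more than two hypotheses, our answer involves the solution of~\eqref{eq:hj} and is not in closed form. We have not optimized subexponential factors in Norah's risk. Finally, the advisers follow assigned rules, and we have not shown how selfish agents could be induced to follow them.

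\appendices

\section{The Limit of the Remaining Risk}\label{app:hj}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:hj}]
Put $v_N(m/N,u)=V_m(Nu)/N$ for all integers $m\ge0$, and interpolate linearly in time. Each $V_m$ is $1$-Lipschitz, and $0\le V_{m+1}-V_m\le\log(1/\kappa)$ by~\eqref{eq:sandwich}. Also $V_0-g$ is bounded, since all priors and error costs are positive. By the Arzel\`a--Ascoli theorem, every subsequence of $(v_N)$ has a further subsequence that converges locally uniformly to a Lipschitz function $\tilde v$ with $\tilde v(0,\cdot)=g$. By uniqueness, it suffices to show that $\tilde v$ is a viscosity solution of~\eqref{eq:hj}.

Let $\xi$ be smooth, and suppose that $\tilde v-\xi$ has a strict local extremum at $(t,u)$ with $t>0$. Write $\tau=\partial_t\xi(t,u)$ and $\lambda=\nabla_u\xi(t,u)$. We must show that $\tau\le C(\lambda)$ at a maximum and $\tau\ge C(\lambda)$ at a minimum. The function $\tilde v$ is nondecreasing in $u$ and increases by $z$ when $z\mathbf 1$ is added to $u$. Hence $\lambda$ is a probability vector in either case.

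Consider a maximum. Maximize $v_N-\xi$ over those points of a small closed neighborhood whose time is a multiple of $1/N$. Along the subsequence, the maximizers $(m/N,u_N)$ converge to $(t,u)$. Uniformly for bounded $z\in\Real^M$, we get
\begin{equation}\label{eq:touch}
V_{m-1}(Nu_N+z)-V_m(Nu_N)\le-\tau+\lambda\cdot z+o(1).
\end{equation}
The recursion~\eqref{eq:dp} says that
\begin{equation}\label{eq:one}
1=\min_\gamma\sum_a\exp\big\{V_m(Nu_N)-V_{m-1}(Nu_N-\log\gamma(a))\big\}.
\end{equation}
Fix $\epsilon>0$ and keep only the terms with $\max_h\gamma_h(a)\ge\epsilon$. By (P1), the vectors $z=-\log\gamma(a)$ in these terms are bounded uniformly in $\gamma$, so~\eqref{eq:touch} applies. Each omitted $a$ has $\prod_h\gamma_h(a)^{\lambda_h}<\epsilon$. Letting $N\to\infty$ gives $1\ge e^\tau(e^{-C(\lambda)}-M\epsilon)$. Since $\epsilon$ is arbitrary, $\tau\le C(\lambda)$.

At a minimum, the same construction gives the reverse of~\eqref{eq:touch}. Bound the minimum in~\eqref{eq:one} by its value at a fixed rule attaining $C(\lambda)$. This gives $1\le e^{\tau-C(\lambda)}$, as required.
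\end{IEEEproof}

\section{One Agent in Eight}\label{app:eighth}

For two hypotheses, fix $h$ and a rule $\gamma$, and write
\[
\psi(\lambda)=-\log\sum_a\gamma_h(a)^{1-\lambda}\gamma_\hb(a)^\lambda.
\]
This function is concave, with $\psi(0)=\psi(1)=0$ and $\psi'(0)=D_h(\gamma)$.

\begin{lemma}\label{lem:chernoff}
If $\alpha=\gamma_h(\hb)\in(0,1/2]$, then $\psi(\lambda)\le D_h(\gamma)/(16\alpha(1-\alpha))$ for all $\lambda\in[0,1]$.
\end{lemma}
\begin{IEEEproof}
Let $\sigma=-\psi''$. Then $\sigma(\mu)=\Delta^2\alpha_\mu(1-\alpha_\mu)$. Here $\Delta$ is the difference between the two values of the log-likelihood ratio, and $\alpha_\mu$ is the probability of $\hb$ under the distribution proportional to $\gamma_h^{1-\mu}\gamma_\hb^\mu$. The probability $\alpha_\mu$ moves monotonically from $\alpha_0=\alpha$.

Let $\bar\sigma(\mu)=\max_{\mu\le\mu'\le1}\sigma(\mu')$, which is nonincreasing. If $\bar\sigma(\mu)>\sigma(\mu)$, then $\alpha_\mu\in[\alpha,1/2]$, and so $\sigma(\mu)\ge\Delta^2\alpha(1-\alpha)$. Since $\bar\sigma\le\Delta^2/4$, we have everywhere
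\[
\sigma\le\bar\sigma\le\frac{\sigma}{4\alpha(1-\alpha)}.
\]
The boundary values of $\psi$ give
\[
\psi(\lambda)=\int_0^1\big(\min(\lambda,\mu)-\lambda\mu\big)\sigma(\mu)\,d\mu,\qquad
D_h(\gamma)=\int_0^1(1-\mu)\sigma(\mu)\,d\mu.
\]
The ratio $(\min(\lambda,\mu)-\lambda\mu)/(1-\mu)$ is nondecreasing in $\mu$. Under the probability density $2(1-\mu)$ its mean is $\lambda(1-\lambda)$. Chebyshev's inequality for oppositely monotone functions now yields
\[
\psi(\lambda)\le\lambda(1-\lambda)\int_0^1(1-\mu)\bar\sigma(\mu)\,d\mu\le\frac{D_h(\gamma)}{16\alpha(1-\alpha)}.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:eighth}]
Fix $h$, and choose $\gamma$ and $\lambda$ with $\psi(\lambda)=E^*>0$. Exchanging the two outputs does not change $\psi$, so we may assume that $\alpha=\gamma_h(\hb)\le1/2$. The rule is not constant, so $\alpha>0$ by (P1). Put $D=D_h(\gamma)$, and note that $E^*\le\lambda D\le D$.

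Using this $\lambda$ in~\eqref{eq:b} gives $b_h(s)\le sE^*/\lambda\le sD$. Also $b_h\le E^*$. Hence the plan that uses $\gamma$ until $s=E^*/D$ and then always decides $h$ is $E^*$-safe. By Lemma~\ref{lem:chernoff}, its cost is
\[
\frac{\alpha E^*}{D}\le\frac1{16(1-\alpha)}\le\frac18.
\]

Now let the signal be binary symmetric with crossover probability $\epsilon<1/2$, and put $D_\epsilon=(1-2\epsilon)\log((1-\epsilon)/\epsilon)$. Every rule is a mixture of the two constant rules, the identity, and the negation. If the last two have total weight $\theta$, then $c_h(\gamma)\ge\theta\epsilon$, and $D_h(\gamma)\le\theta D_\epsilon$ by convexity. Thus $k_h(r)\ge\epsilon r/D_\epsilon$, and~\eqref{eq:formula} gives $\Psi_h(E^*)\ge\epsilon E^*/D_\epsilon$. The identity rule shows that $E^*\ge-\log(2\sqrt{\epsilon(1-\epsilon)})$. The resulting lower bound tends to $1/8$ as $\epsilon\to1/2$.
\end{IEEEproof}

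\section{Norah's Arrival Time Is Unknown}\label{app:anytime}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:anytime}]
Since $C_h$ is continuous and vanishes at $0$ and $1$, we have $0<\lambda_h<1$ and $C_h(\lambda_h)=E$. Put $r_h=E/\lambda_h$, which is at most $D_h^*$ by~\eqref{eq:jensen}.

\emph{Lower bound.} Fix $h$ and define $a_n(\lambda)=\Ex_h[e^{-\lambda L_n};\,L_n>0]$. The sequence $\rho_n$ is nonincreasing, and
\[
\rho_n=\P_h\{L_n\le0\}+\P_\hb\{L_n>0\},\qquad a_n(1)=\P_\hb\{L_n>0\}.
\]
Call $\lambda$ \emph{good} if $a_n(\lambda)\le e^{-nE+o(n)}$. Then $1$ is good. Fix $\lambda_*\in(\lambda_h,1)$, and let $E'<E$ be the maximum of $C_h$ on $[\lambda_*,1]$. We show that $\lambda_*$ is good.

Suppose that $\mu\le1$ is good, $\lambda_*\le\lambda\le\mu$, and $\lambda/\mu>E'/E$. Jensen's inequality gives $a_n(\lambda)\le a_n(\mu)^{\lambda/\mu}$, so
\begin{equation}\label{eq:remainder}
e^{nE'}a_n(\lambda)\to0.
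\end{equation}
Let $B_n=\{L_n>0\ge L_{n+1}\}$. Whatever rule agent $n+1$ uses, the definition of $C_h$ gives
\[
e^{-E'}a_n(\lambda)\le\Ex_h[e^{-\lambda L_{n+1}};\,L_n>0]\le a_{n+1}(\lambda)+\Ex_h[e^{-\lambda L_{n+1}};\,B_n].
\]
By H\"older's inequality, the last term is at most $\P_\hb(B_n)^\lambda\,\P_h(B_n)^{1-\lambda}\le\rho_n^\lambda\rho_{n+1}^{1-\lambda}\le\rho_n$. Iterating, and using~\eqref{eq:remainder} to discard the remainder, we obtain
\[
a_n(\lambda)\le\sum_{m\ge n}e^{(m-n+1)E'}\rho_m\le e^{-nE+o(n)}.
\]
So $\lambda$ is good. Finitely many such steps lead from $1$ to $\lambda_*$.

For $0<r<E/\lambda_*$, it follows that $\P_h\{L_n\le rn\}\le\rho_n+e^{\lambda_*rn}a_n(\lambda_*)\to0$. The negative part of $L_n$ has mean at most $\Ex_h[e^{-L_n}]=1$. Letting $\lambda_*\downarrow\lambda_h$ gives $\liminf_n\Ex_h[L_n]/n\ge r_h$. The point $(\Ex_h[L_n]/n,\Rbar_{n,h})$ is an average of points of $\K_h$, so $\Rbar_{n,h}\ge k_h(\Ex_h[L_n]/n)$. The lower bound follows because $k_h$ is continuous and nondecreasing.

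\emph{Construction.} For each $h$, let $\gamma^{(h)}$ attain $C_h(\lambda_h)=E$. By Lemma~\ref{lem:track}, choose a list of rules whose running averages of $(D_h,c_h)$ converge to $(r_h,k_h(r_h))$. After $n$ decisions, let the \emph{leader} be the $h$ with the larger $w_h$, with ties going to $0$. If $\log(w_h/w_\hb)<r_hn$ for the leader $h$, there is an alarm and the next agent uses $\gamma^{(h)}$. Otherwise she uses the first unused rule in the list for $h$.

To bound $\rho_n$, define
\[
F(w)=\min_hw_h^{1-\lambda_h}w_\hb^{\lambda_h}\ \ge\ \min(w_0,w_1).
\]
Since $C_0(1-\lambda_1)=C_1(\lambda_1)=E$, we have $\lambda_0+\lambda_1\ge1$. Consequently the leader attains the minimum in $F$. At an alarm, the rule $\gamma=\gamma^{(h)}$ therefore gives $\sum_aF(w\circ\gamma(a))\le e^{-E}F(w)$. Without an alarm, concavity and homogeneity give $\sum_aF(w\circ\gamma(a))\le F(w)\le w_he^{-nE}$. The sum $T_n$ of $F$ over histories of length $n$ thus satisfies
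\[
T_0=1,\qquad T_{n+1}\le e^{-E}T_n+2e^{-nE}.
\]
Hence $\rho_n\le T_n\le(1+2ne^E)e^{-nE}$.

Finally, fix the true state $h$. Since $\sum_n\rho_n<\infty$, almost surely $h$ is the leader from some time on. Let $A_n$ count the alarms faced by the first $n$ agents, and put $D=D_h(\gamma^{(h)})$. The log-likelihood ratio of $\gamma^{(h)}$ is not constant, so Jensen's inequality is strict and $D>E/\lambda_h=r_h$. By (P3) and the strong law for martingales,
\[
L_n=r_hn+(D-r_h)A_n+o(n)\qquad\text{almost surely.}
\]
At every sufficiently late alarm we have $L_n<r_hn$. Thus $A_n=o(n)$ along the alarm times, and hence along all times. The average of $c_h$ over the rules used therefore tends to $k_h(r_h)$ almost surely. Bounded convergence gives $\Rbar_{n,h}\to k_h(r_h)$.
\end{IEEEproof}

\section{The Gaussian Schedule}\label{app:gauss}

Let $\eta(t)=\phi(t)/\Phi(-t)$. We use two published inequalities. First, $0<\eta'<1$ and $\eta''>0$ on $\Real$~\cite{Sam}; these are also used in~\cite{Seo}. Second, a real log-concave random variable with standard deviation $\varsigma$ has third central moment at most $2\varsigma^3$~\cite{BuE}.

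The first inequality confirms the stated monotonicity of $J$. Indeed, $J(\Phi(t))=\frac\pi2\eta(t)\eta(-t)$ has logarithmic derivative $\eta(t)-\eta(-t)-2t$, which is positive for $t<0$.

\begin{lemma}\label{lem:gauss}
The function $I$ in~\eqref{eq:I} is strictly concave, and $I(\alpha)\ge I(1-\alpha)$ for $\alpha\le1/2$.
\end{lemma}
\begin{IEEEproof}
With $\alpha=\Phi(t)$ and $\beta=\Phi(t+d)$, the derivatives of $\beta$ with respect to $\alpha$ are $\beta'=\phi(t+d)/\phi(t)$ and $\beta''=-d\,\phi(t+d)/\phi(t)^2$. Differentiating~\eqref{eq:I} twice gives
\[
I''=\alpha\Big(\frac1\alpha-\frac{\beta'}\beta\Big)^2+(1-\alpha)\Big(\frac1{1-\alpha}-\frac{\beta'}{1-\beta}\Big)^2+\Big(\frac{1-\alpha}{1-\beta}-\frac\alpha\beta\Big)\beta''.
\]
Put $A=\eta(-t)-\eta(-t-d)$ and $B=\eta(t+d)-\eta(t)$. Both lie in $(0,d)$. Since $\alpha\eta(-t)=(1-\alpha)\eta(t)=\phi(t)$, we obtain
\[
\phi(t)^2I''(\alpha)=\alpha A(A-d)+(1-\alpha)B(B-d)<0.
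\]

For the second claim, we first show that $\eta''/\eta$ is decreasing. We have $1/\eta(t)=\int_0^\infty e^{-tz-z^2/2}\,dz$. Let $m$, $\varsigma$, and $\mu_3$ be the mean, standard deviation, and third central moment of the log-concave density proportional to this integrand. Differentiating in $t$ gives $\eta'/\eta=m$, $m'=-\varsigma^2$, and $(\varsigma^2)'=-\mu_3$. Thus $\eta''/\eta=m^2-\varsigma^2$, and $\eta''>0$ implies $m>\varsigma$. Therefore
\[
(\eta''/\eta)'=\mu_3-2m\varsigma^2\le2\varsigma^2(\varsigma-m)<0.
\]

For $z>0$, define
\[
Q_z(t)=\frac{\eta(t+z)+\eta(t-z)}{\eta(t)},\qquad
Z(t)=\eta(t)\eta'(t+z)-\eta'(t)\eta(t+z).
\]
Then $Z'(t)=\eta(t)\eta''(t+z)-\eta''(t)\eta(t+z)<0$, and so $\eta(t)^2Q_z'(t)=Z(t)-Z(t-z)<0$. The value $I(1-\alpha)$ is given by~\eqref{eq:I} with $\beta$ replaced by $\Phi(t-d)$. Hence
\begin{align*}
I(\alpha)-I(1-\alpha)
&=(1-\alpha)\log\frac{\Phi(-t+d)}{\Phi(-t-d)}-\alpha\log\frac{\Phi(t+d)}{\Phi(t-d)}\\
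&=\phi(t)\int_0^d\big(Q_z(t)-Q_z(-t)\big)\,dz.
\end{align*}
This is nonnegative for $t\le0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:gauss}]
\emph{Part (a).} By Lemma~\ref{lem:gauss}, $I$ has a unique maximizer $\alpha^*$, and $\alpha^*\le1/2$. Consider any rule with $\gamma_1(0)=\alpha=\Phi(t)$. The Neyman--Pearson lemma places $\beta=\gamma_0(0)$ in $[\Phi(t-d),\Phi(t+d)]$. Divergence is convex in $\beta$, so
\begin{equation}\label{eq:NP}
D_1(\gamma)\le\max\{I(\alpha),I(1-\alpha)\}\le I(\min(\alpha,\alpha^*)).
\end{equation}
The last expression is continuous and concave in $\alpha$, so the bound extends to $\K_1$. Likelihood ratio tests attain it for $\alpha\le\alpha^*$. Hence $k$ is the inverse of $I$ on $[0,\alpha^*]$, and it is strictly convex.

\emph{Part (b).} By Theorem~\ref{thm:binary} the optimal plan is unique, and its cost path is $y(s)=\int_0^s\alpha(s')\,ds'$. Apply Theorem~\ref{thm:main}(c) and~\eqref{eq:doob}.

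\emph{Part (c).} Fix $\epsilon\in(0,1/2)$ and let $d\to0$. Consider rules with $\alpha\in[\epsilon,1-\epsilon]$, and let $\psi$ be as in Appendix~\ref{app:eighth}. The largest possible value of $|\beta-\alpha|$ is $d\,\phi(t)+O(d^2)$. Taylor expansion gives, uniformly over these rules and over $\lambda\in(0,1]$,
\[
\frac{\psi(\lambda)}\lambda=\frac{(1-\lambda)(\beta-\alpha)^2}{2\alpha(1-\alpha)}+O(d^3),\qquad
I(\alpha)=\frac{d^2}\pi J(\alpha)+O(d^3).
\]
For small $d$ we have $I(\epsilon)<I(1/2)$, so $I$ is increasing on $[0,\epsilon]$. By Lemma~\ref{lem:gauss} and the first inequality in~\eqref{eq:NP}, every remaining rule satisfies $0\le\psi(\lambda)/\lambda\le D_1(\gamma)\le I(\epsilon)$. Since $J(\epsilon)\to0$ as $\epsilon\to0$ and $\max J=1$, we conclude that
\begin{equation}\label{eq:uniform}
\frac{\pi C(\lambda)}{d^2\lambda}\to1-\lambda,\qquad\frac{\pi I(\alpha)}{d^2}\to J(\alpha),
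\end{equation}
uniformly in $\lambda\in(0,1]$ and $\alpha\in[0,1]$. By part (a), it follows that $k(r)\to J^{-1}(z)$ whenever $\pi r/d^2\to z\in[0,1]$.

From~\eqref{eq:uniform}, $\pi E^*/d^2\to1/4$. At $E=E^*$ we have $x^*=b$, and
\[
\frac{\pi b(s)}{d^2}\to\min_{0<\lambda\le1}\Big\{\frac1{4\lambda}-(1-s)(1-\lambda)\Big\}
=\begin{cases}\sqrt{1-s}-(1-s),&s\le3/4,\\[2pt] 1/4,&s\ge3/4.\end{cases}
\]
These functions are concave and the limit is differentiable, so their one-sided derivatives converge on $(0,1)$. The limiting derivative is $(1-1/(2\sqrt{1-s}))_+$. Bounded convergence in~\eqref{eq:formula} gives~\eqref{eq:weak}.

Finally, every maximizer of $C$ tends to $1/2$ by~\eqref{eq:uniform}. Thus $\pi E^*/(d^2\lambda_h)\to1/2$, and $k(E^*/\lambda_h)\to J^{-1}(1/2)$.
\end{IEEEproof}

\end{document}
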